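# On Learning to Recognize Nondegenerate 3-D Objects from Seven Random Views

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edelman's bound on the number of examples needed to learn a 3-D object without correspondence grows with the number of features and of retinal receptors. This note shows that, for exact orthographic views of a transparent object at unknown poses drawn from any density, the number is an absolute constant. Seven positive examples suffice for every object outside an explicit degenerate family of mirror-symmetric objects. The error is then almost surely zero under any distribution of test images. No rule achieves this with six examples. For noncollinear finite point sets, the optimal number is three. Seven examples still give probably approximately correct (PAC) learning when the measurement error is small enough for the given object and distributions.**

***Index Terms*—Common lines, correspondence, learning from examples, object recognition, sample complexity.**

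## I. Introduction

### A. Background

An observer who has seen a few pictures of an object must decide whether a new picture shows the same thing. The observer knows neither the viewpoints nor which parts of one picture correspond to which parts of another. How many pictures are needed?

Edelman [1] studied this question in response to negative results for pixel-based concepts [2]. In his formulation without correspondence, a view is the superposition of the projections of $k$ features, sampled at $n$ retinal locations. His bound on the number of examples is proportional to $nk$. He also recalled Russell's proposal that an object is the collection of its views, and sought a measure of complexity that does not depend on resolution.

This note determines how small a sample from that collection can be, when the training poses have a density and the images are measured exactly. The answer involves neither $k$ nor $n$, and the object need not consist of features at all.

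An *object* $\mu$ is a probability measure on $\mathbb R^3$ with centroid $0$ and $\int e^{c|\xi|}d\mu<\infty$ for some $c>0$. An *image* is such a measure on $\mathbb R^2$. Both are determined by their moments. A *pose* is a linear isometry $A:\mathbb R^2\to\mathbb R^3$, and the *view* $\mu_A$ is the image of $\mu$ under $A^T$. A learning rule receives training views and a test image, but no poses.

**Definition:** A rule *learns $\mu$ exactly from $N$ examples* if the following holds for every joint density of the poses $A_1,\dots,A_N$ and every image $w$. Given $\mu_{A_1},\dots,\mu_{A_N}$, with probability one the rule accepts $w$ if and only if $w$ is a view of $\mu$.

By Fubini's theorem, the error of such a rule is almost surely zero under any test distribution fixed independently of the training poses.

### B. Previous Work on Recognition from Few Views

With correspondence, a few views of a point set determine its structure [3] and predict its other views [4]. Recognition can also be carried out by testing a group of views for mutual consistency [5].

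Without correspondence, the main tool is the *common line*: any two views share a one-dimensional projection. Goncharov [6] and van Heel [7] used it to orient three views of an asymmetric object. Lamberg [8] proved that three views determine their poses for a generic object. Related results hold for point sources and polyhedra [9]. Panaretos [10] considered the law of a random view of an arbitrary bounded density.

The results in [6]–[9] concern generic or special objects, and they presuppose that all the views show the same object. In recognition, that is the fact to be tested. I know of no earlier bound on the number of examples that is uniform over all objects outside an explicit family and holds against arbitrary test images.

## II. Recognition Without Correspondence: Theoretical Learnability

### A. Recognition as Consistency of Views

A *placement* of images $v_0,\dots,v_N$ is a list of poses $B_0,\dots,B_N$. It is *in general position* if any three of the planes $B_i\mathbb R^2$ have linearly independent normals. It is *consistent* if, whenever $B_iu=B_ju'$ for unit vectors $u,u'$, the projection of $v_i$ on $u$ equals that of $v_j$ on $u'$.

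The *consistency rule* accepts $w$ if $w$ and the training views together have a consistent placement in general position.

For $x$ on the unit sphere $S^2$, let
$$f_d(x)=\int(x\cdot\xi)^d\,d\mu(\xi),\qquad d\ge1.$$
Call $\mu$ *degenerate* if there is a single function
$$h(x)=(a\cdot x)^p(b\cdot x)^q \tag{1}$$
with $a,b$ linearly independent and integers $p\ge1$, $q\ge0$, such that $df_d\wedge dh=0$ on $S^2$ for every $d$. That is, all moments are constant along the level curves of $h$. Solids of revolution and uniform ellipsoids are examples.

A degenerate object is symmetric about the plane spanned by $a$ and $b$. Indeed, near a point of that plane where $dh\ne0$, each $f_d$ is a function of $h$, and the resulting symmetry extends by analyticity. Thus *every object without a mirror plane is nondegenerate*.

**Theorem 1:** *The consistency rule learns every nondegenerate object exactly from seven examples. No rule learns every nondegenerate object exactly from six.*

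**Theorem 2:** *The consistency rule learns every noncollinear finite weighted point set exactly from three examples, with or without isotropic Gaussian blur. No rule does so from two.*

The same analysis recovers the viewpoints.

**Theorem 3:** *Let $\mu$ be nondegenerate, and let $A_1,\dots,A_8$ have a joint density. Almost surely, every consistent placement of the eight views in general position has the form $B_i=R\sigma_iA_i$, where $R\in O(3)$ and the $\sigma_i$ are symmetries of $\mu$. The statement is false for seven views.*

Section II-C shows that no function of the form (1) can be dropped from the exceptional family.

Theorem 1 is not a reconstruction theorem. Let $n_i$ be the viewing directions. Adding $\prod_i(n_i\cdot\nabla)\psi$ to a smooth density, for a small bump $\psi$ supported where the density is positive, changes none of the training views. Infinitely many objects then fit the examples.

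### B. Learnability Analysis

Let $f=(f_1,\dots,f_D)$ be a real analytic map on $S^2$. Say that $f$ is *nondegenerate* if the only $3\times3$ matrices $L$ satisfying
$$\det\big(x,Lx,\nabla f_d(x)\big)=0\quad\text{for all }x\in S^2\text{ and all }d \tag{2}$$
are scalar. The solution spaces of (2) decrease with $D$ and therefore stabilize. By Lemma 4 in Section II-D, the first $D$ moments of a nondegenerate object thus form a nondegenerate map for all large $D$. Throughout this subsection, $f$ is nondegenerate.

The sets used below are defined by first-order formulas in analytic functions on compact manifolds, so they are subanalytic. I use three standard facts about such sets [11].

- A set of positive measure has an interior point.
- A family of nonempty sets over an open set has an analytic selection over a smaller open set.
- If a set mapped to a manifold has dimension at most that of the manifold, then almost every fiber is finite.

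Call $n\in S^2$ *good* if every linear map $M:n^\perp\to\mathbb R^3$ satisfying $\det(y,My,\nabla f_d(y))=0$ on the circle $n^\perp\cap S^2$, for all $d$, is a multiple of the inclusion. On a good circle $f$ is nonconstant, since otherwise $My=(e\cdot y)n$ would be a solution for any $e$.

**Lemma 1:** *The good directions form an open set of full measure.*

*Proof:* Goodness is the nonvanishing of a $5\times5$ Gram determinant that depends analytically on the pose. It therefore suffices to exclude the case in which no direction is good.

In that case put $W_d=x\times\nabla f_d$. On every great circle, all the $W_d$ are parallel to a nonzero quadratic vector $x\times Mx$. Choose $W_d\not\equiv0$. On a small rectangle in an affine chart, a ratio $\rho(s,t)$ of two of its components is, along every line, a quotient of polynomials of degree at most two.

Such a function is rational (cf. [12]). To see this, fix five values $s_k$. The five equations $P_1(s_k)=\rho(s_k,t)P_2(s_k)$, in the six coefficients of two quadratics, have a nonzero solution over $\mathbb R(t)$. For all but finitely many $t$, clearing the denominator of $\rho(\cdot,t)$ gives a polynomial of degree at most four with five zeros. Hence $\rho=P_1/P_2$.

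It follows that $W_d$ is parallel to a homogeneous polynomial vector $V$ with coprime components and $x\cdot V=0$. The components remain coprime on a generic plane, where $V$ is parallel to $x\times Mx$. So $\deg V\le2$, and all the $W_d$ are parallel to $V$. Multiply by a linear form if necessary to make $V$ quadratic. A quadratic vector with $x\cdot V=0$ has the form $x\times Lx$. This $L$ is nonscalar and satisfies (2), a contradiction. ∎

A placement of a view with direction $n$ is described by the rotation $Q\in SO(3)$ that carries it back to its true position. The placed view is the great circle $C$ with normal $m=Q^{-1}n$, carrying the function $f\circ Q$.

**Lemma 2:** *Let $Q(n)$ be analytic on an open set of good directions. Suppose that every circle $C(n)$ contains an arc of points $x$ with the following property: the derivative of $n\mapsto f(Q(n)x)$ vanishes along each tangent vector $v$ with $dm(v)\cdot x=0$. Then, on a smaller open set, $m$ is a diffeomorphism and $Q(n)$ agrees on $C(n)$ with a fixed $T\in O(3)$.*

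*Proof:* Write $dQ(v)Q^{-1}y=\Omega(v)\times y$ and $Ev=Q\,dm(v)=v+n\times\Omega(v)$. Thus $E$ maps $n^\perp$ to itself. With $y=Qx$, the hypothesis reads
$$\det(y,\Omega(v),\nabla f_d(y))=0\quad\text{whenever }Ev\cdot y=0,$$
for $y$ in an arc. When $v$ depends linearly on $y$, such an identity extends analytically to the whole circle.

Suppose $Ev_0=0$, and take $My=(e\cdot y)\Omega(v_0)$ with $0\ne e\in n^\perp$. Goodness forces $\Omega(v_0)=0$, and so $v_0=0$. Thus $E$ is invertible and $m$ is a local diffeomorphism.

Next take $My=\Omega(E^{-1}(n\times y))$. Goodness shows that $\Omega(v)\times y=0$ whenever $Ev\cdot y=0$, for every $y$ on the circle. In other words, $Q(n)x$ stays fixed as $m(n)$ moves along $x^\perp$. Restrict $m$ to a small convex neighborhood. Any two rotations of the family then agree at the crossings of their circles.

Choose three circles with no common point. Their three crossing directions form a basis, and any two basis vectors lie on one of the circles. The linear map $T$ that takes the agreed values on this basis therefore preserves inner products. It agrees with the three rotations on their circles. Every other circle meets these three in at least two distinct diameters, so its rotation also agrees with $T$ on it. ∎

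**Lemma 3:** *The symmetry group of $f$ in $O(3)$ is finite. For almost every $n$, each isometry from $n^\perp$ into $\mathbb R^3$ that preserves $f$ on the unit circle is the restriction of a symmetry.*

*Proof:* An infinite closed subgroup contains all rotations about some axis $a$. Then $Lx=(a\cdot x)a$ would solve (2).

If the second assertion fails, there is an analytic family $Q(n)$ with $f(Q(n)x)=f(x)$ on $C(n)$, no member of which agrees there with a symmetry. Fix $x\in C(n)$. If $dm(v)\cdot x=0$, the normalized projection of $x$ on the moving plane has zero velocity along $v$. Differentiating the identity at this projection gives the hypothesis of Lemma 2. Hence $f\circ T=f$ on an open set, and so everywhere. This is a contradiction. ∎

Call the directions in Lemma 3 *typical*. If $n$ is typical, only finitely many pairs $(n',Q')$ give the same circle and function as $(n,Q)$.

The main step follows. Its strategy is to fix the placements of a few views and count the degrees of freedom left to the others. This is an analogue, for ranks of maps, of the conditioning argument used in correlation rounding [13].

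**Proposition 1:** *Let $w$ be an analytic function on a fixed great circle $C_0$. Let $N=7$, or let $N=3$ if all level sets of $f$ are finite. For almost every $(n_1,\dots,n_N)$, the following holds. Suppose that rotations $Q_1,\dots,Q_N$ put $C_0,\dots,C_N$ in general position, and that the functions $w,f\circ Q_1,\dots,f\circ Q_N$ agree at all crossings. Then there is $T\in O(3)$ such that*
$$w=f\circ T\ \text{ on }C_0,\qquad f\circ Q_1=f\circ T\ \text{ on }C_1. \tag{3}$$

*Proof:* Suppose not. Then there are analytic maps $Q_i$, on an open set $U\subset(S^2)^N$, that satisfy the hypotheses and violate (3) at every point. We may assume that all the $n_i$ are good and typical.

Put $z_i=(n_i,Q_i)$, and write $z_S=(z_i)_{i\in S}$ for $S\subset\{1,\dots,N\}$. Shrink $U$ so that all maps $z_S$ and $(z_S,n_i)$ have constant rank. Fix a point of $U$, and let $F_S$ be the germ at that point of the fiber of $z_S$. Let $r(S)$ be the rank of $z_S$. Then
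$$r(l\mid S)=r(S\cup\{l\})-r(S)$$
is the dimension of $z_l(F_S)$. It cannot increase as $S$ grows. Moreover,
$$r(\{1,\dots,N\})=2N. \tag{4}$$

Call $i\notin S$ *free over $S$* if $n_i$ is a submersion on $F_S$. The cotangent space of $U$ is the direct sum of the planes spanned by the $dn_i$. The span of $dz_S$ contains the planes indexed by $S$ and meets the plane of each nonfree index nontrivially. Consequently,
$$\text{at most }r(S)-2|S|\text{ indices outside }S\text{ are not free over }S. \tag{5}$$

Call a fixed point $x$ a *mark of $l$ over $S$* if, throughout $F_S$, the circle $C_l$ contains $x$ and $f(Q_lx)$ is constant. A mark remains a mark when $S$ grows.

*Step 1. Let $i$ be free over $S$, with $1\in S\cup\{i\}$. If $r(l\mid S\cup\{i\})=r(l\mid S)\ge1$, then a crossing of $C_i$ and $C_l$ is a mark of both over $S$.*

The equality of ranks says that $(z_i,z_l)$ maps $F_S$ submersively to $z_i(F_S)\times z_l(F_S)$. So all pairs $(z,z')$ in a product of small connected neighborhoods occur, and they agree at their crossing $x(z,z')$.

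Suppose that $x$ depends on $z'$. For $z$ in some open set, it then sweeps an arc as $z'$ varies. Since $i$ is free, this open set contains an analytic section $n\mapsto(n,Q(n))$. Fix $z'=(n',Q')$, and write $x(n)$ for the crossing. Then
$$f(Q(n)x(n))=f(Q'x(n)).$$
If $dm(v)\cdot x=0$, then $dx(v)$ is orthogonal to $x$ and to both normals, so $dx(v)=0$. Differentiation now gives the hypothesis of Lemma 2.

Thus $C_i$ ranges over an open family of circles, all carrying the same function $f\circ T$. For $s\in S\cup\{0\}$, the circle $C_s$ and its function are fixed on $F_S$, and these circles cross it along an arc. Its function is therefore $f\circ T$ as well. Since $1\in S\cup\{i\}$, we obtain (3) at a point of $U$, a contradiction.

So $x=x(z)$. If $x(z)$ were nonconstant, all the circles $C_l$ would share an arc and their values on it. By analyticity and typicality, $z_l$ would be constant, contrary to $r(l\mid S)\ge1$. Hence $x$ is constant. The common value at $x$ depends only on $z$, and also only on $z'$, so it too is constant.

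*Step 2. An index that is free over $S$ cannot have two linearly independent marks over $S$.*

Suppose that $x,x'$ are such marks, and take a section $Q(n)$. Then $y=Q(n)x$ and $y'=Q(n)x'$ are unit tangent fields on an open part of $S^2$, making a constant angle. Each takes its values in a level set of $f$, so each has rank at most one.

At every $n$ there are therefore nonzero $v,v'$ with $dy(v)=dy'(v')=0$. Differentiating $n\cdot y=n\cdot y'=0$ gives $v\perp y$ and $v'\perp y'$. So $v$ and $v'$ are independent. Since the angle between the fields is constant, the covariant derivative of $y$ vanishes along both. But the sphere has nonzero curvature, and so has no local parallel unit field.

*Step 3. If $l$ has a mark $x_0$ over $S$, then $r(l\mid S)\le3$. If also $x_0\notin C_s$ for some $s\in S$, then either $r(l\mid S)\le1$, or $l$ is free over $S$ and $r(l\mid S)=2$.*

For fixed $n_l$, the point $Q_lx_0$ lies in a finite set, because $f$ is nonconstant on a good circle. Only rotation about $x_0$ remains. So the fibers of $n_l$ in $z_l(F_S)$ have dimension at most one, which gives the first claim. If they have dimension zero, the second claim is immediate.

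Otherwise $z_l(F_S)$ has local coordinates $(n,\theta)$, where $n$ ranges over a submanifold of $S^2$ and $\theta$ is the angle of $C_l$ about $x_0$. The crossing with $C_s$ depends only on $\theta$, and it sweeps an arc of $C_s$. Its distance from $x_0$ is nonconstant, for otherwise the function on $C_s$ would be constant.

The function on $C_l$, expressed in arc length from $x_0$, is thus prescribed on an interval by the function on $C_s$. It is therefore independent of $n$. By typicality $n$ is constant, and $r(l\mid S)=1$.

*Step 4. The case $N=7$.*

We have $r(l\mid\emptyset)\le4$. Otherwise view $l$ could spin within its circle while keeping its value at the crossing with $C_0$, and $f$ would be constant on a good circle.

Index 1 is free over $\emptyset$. By Step 1, fixing it lowers each other positive rank or produces a mark. In either case $r(l\mid\{1\})\le3$, by Step 3.

By (5), some index is free over $\{1\}$; call it 2. A crossing of $C_2$ and $C_l$ does not lie on $C_1$. Steps 1 and 3 therefore give $r(l\mid\{1,2\})\le2$.

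Now $r(\{1,2\})\le7$, so by (5) one of the five remaining indices is free over $\{1,2\}$; call it 3. We have $r(\{1,2,3\})\le9$. If each of the other four indices has rank at most one over $\{1,2,3\}$, the total rank is at most 13, contradicting (4).

Otherwise we may assume that $r(4\mid\{1,2,3\})=2$. By Step 1, indices 3 and 4 share a mark over $\{1,2\}$. By Step 3, index 4 is free over $\{1,2,3\}$. For $l=5,6,7$, general position and Step 2 prevent the crossing of $C_l$ with $C_3$ or $C_4$ from being a second mark. Two applications of Step 1 give
$$r(l\mid\{1,2,3\})\le1,\qquad r(l\mid\{1,2,3,4\})=0.$$
The total rank is at most 11, again contradicting (4).

*Step 5. The case $N=3$ with finite level sets.*

The set $\{(y,y'):f(y)=f(y')\}$ has dimension at most two. Adjoining directions $n\perp y$ and $n'\perp y'$ gives dimension at most four. So for almost every $(n,n')$, only finitely many such pairs lie on the two circles. Similarly, for almost every $n$, only finitely many pairs $x\in C_0$, $y\perp n$ satisfy $w(x)=f(y)$.

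Shrink $U$ to a product of connected sets on which these finiteness statements hold. Let $x_{ij}$ be an analytic choice of crossing. By continuity, $Q_ix_{ij}$ depends only on $(n_i,n_j)$, while $x_{0i}$ and $Q_ix_{0i}$ depend only on $n_i$.

These data determine the inner products of $x_{ij}$ with $x_{0i}$ and $x_{0j}$. They leave at most two choices for $x_{ij}$, and hence for $Q_i$. So $Q_i$ depends only on $(n_i,n_j)$. This holds for both $j\ne i$, so $Q_i$ depends only on $n_i$. Step 1 now gives index 1 two independent marks over $\emptyset$, contradicting Step 2. ∎

*Proof of the positive parts of Theorems 1 and 2:* If $w$ is a view, the true poses give a consistent placement, almost surely in general position.

Suppose that $w$ is not a view. By compactness of the set of poses and moment determinacy, there is $D$ such that no view has the same moments as $w$ through order $D$. Increase $D$ until $f$ is nondegenerate. A consistent placement would satisfy the hypotheses of Proposition 1, and (3) would exhibit a view with the moments of $w$. So $w$ is rejected almost surely.

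For a noncollinear set of $k$ points $\xi_j$, the first $2k-1$ moments determine a one-dimensional projection among measures with at most $k$ atoms. On a level set of $f$, each $x\cdot\xi_j$ therefore takes finitely many values. Two of the $\xi_j$ are independent, so the level set is finite. Isotropic Gaussian blur changes the moments by an invertible triangular transformation and preserves this property. Finite level sets also imply nondegeneracy, since (2) makes $f$ constant along the orbits of $x\times Lx$. Proposition 1 thus applies with $N=3$. ∎

*Proof of the positive part of Theorem 3:* Take $D$ so large that $f$ is nondegenerate and has the same finite symmetry group as $\mu$. Normalize $B_1=A_1$. Apply Proposition 1 and Fubini's theorem, with view 1 as $w$ and each other view $j$ in turn in the role of index 1.

By (3) and Lemma 3, $B_j=T_j\sigma_jA_j$, where $\sigma_j$ is a symmetry and $T_j$ fixes the plane of $A_1$ pointwise. Thus $T_j$ is the identity or the reflection $\rho$ in that plane.

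If $T_i=I$ and $T_j=\rho$, the crossing $x$ of views $i$ and $j$ satisfies $f(x)=f(\rho x)$. For almost every $A_1$, the reflection $\rho$ is not a symmetry, so such points $x$ form a null set. For each of the finitely many pairs $(\sigma_i,\sigma_j)$, the crossing has a density given $A_1$. This case therefore has probability zero. All the $T_j$ coincide, and their common value is $R$. ∎

### C. Why Fewer Examples Do Not Suffice

Consider a smooth family of objects $\mu^\theta$ whose views lie in a manifold $\mathcal Y$, with the views of each single object forming a null set. Suppose that
$$(\theta,A_1,\dots,A_{N+1})\longmapsto(\mu^\theta_{A_1},\dots,\mu^\theta_{A_{N+1}}) \tag{6}$$
is a submersion at some point. Then no rule learns the family exactly from $N$ examples.

To prove this, choose $\theta$ uniformly near that point and choose the poses uniformly. The law of (6) dominates $c$ times Lebesgue measure on some box $O=O_1\times\dots\times O_{N+1}$, with $c>0$. Let the test image be, with equal probabilities, a random view of $\mu^\theta$ or a uniform point of $O_{N+1}$. The latter is almost surely not a view. If $\chi$ is the acceptance probability of a rule, its expected error is at least
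$$\frac c2\int_O(1-\chi)+\frac c2\int_O\chi=\frac c2\operatorname{vol}(O).$$
Some $\theta$ attains this bound, which does not depend on the rule.

*Two examples.* Take three equal masses at the vertices of a centered triangle. Locally $\mathcal Y=\mathbb R^4$. If the triangle is not parallel to the image plane, variations of the pose span a hyperplane. Its annihilator measures the change in projected length of a fixed linear combination of the vertices that is parallel to the image plane.

Choose three poses for which these vectors are pairwise nonparallel. Their three squared lengths are independent linear functions of the Gram matrix of the triangle. So (6) is a submersion with $N=2$. This completes Theorem 2.

*Six examples.* For a homogeneous polynomial $g$ in a bounded set, let $\mu^g$ have density $\varphi+g(\nabla)\psi$. Here $\varphi$ and $\psi$ are smooth, radial and compactly supported, and $\varphi$ is a probability density that is positive on the support of $\psi$. The function $\psi$ is nonzero, has integral zero, and is small enough to keep the density nonnegative.

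The Fourier transform shows that $\mu^g_A$ and the binary form $g\circ A$ determine each other. On $S^2$, every moment of $\mu^g$ is an affine function of $g$, with nonzero slope for some moment.

Take $g$ cubic, so that $\mathcal Y=\mathbb R^4$. If $\mu^g$ is degenerate, the odd function $g$ is constant on the circle $a\cdot x=0$ of (1), and so vanishes there. Hence irreducible cubics give nondegenerate objects. I claim that (6) is a submersion, with $N=6$, at the irreducible cubic
$$g_0=YZ^2-X^3.$$

Use the planes $Y=\alpha X+\beta Z$, where $\alpha=3t^2$, $\beta=-2t^3$, $t\neq0$ and $2\beta^2\ne1$. Infinitesimal rotations of $g_0$ give
$$2Y^2Z-Z^3,\qquad 3X^2Z+2XYZ,\qquad XZ^2+3X^2Y.$$
Let $\lambda_t$ be a functional on binary cubics that annihilates the restrictions of these three forms, and put $c_j=\lambda_t(X^jZ^{3-j})$. The conditions are
$$2\alpha^2c_2+4\alpha\beta c_1+(2\beta^2-1)c_0=0,$$
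$$(3+2\alpha)c_2+2\beta c_1=0,\qquad c_1+3\alpha c_3+3\beta c_2=0.$$
Up to scale, their unique solution is
$$c_0=\frac{4\alpha\beta(3+\alpha)}{1-2\beta^2},\quad c_1=3+2\alpha,\quad c_2=-2\beta,\quad c_3=\frac{6\beta^2-3-2\alpha}{3\alpha}.$$
Regard $\lambda_t$ as a functional on ternary cubics, by restriction. Then
$$\begin{aligned}
\lambda_t(YZ^2)&=\alpha c_1+\beta c_0,\\
\lambda_t(XY^2)&=3\beta^2-\alpha-\tfrac23\alpha^2,\\
\lambda_t(Y^3-\tfrac12YZ^2)&=3\alpha\beta^2-\tfrac32\alpha-2\alpha^2-\tfrac23\alpha^3.
\end{aligned}$$

These three functions of $t$, together with $c_0,\dots,c_3$, are linearly independent. The odd ones are $c_0$ and $c_2$, and only $c_0$ has poles. Among the even ones, only $c_3$ has a pole at $0$, and only $\lambda_t(YZ^2)$ has poles where $2\beta^2=1$. The remaining three are polynomials of degrees 2, 6 and 8.

Thus $\lambda_{t_1},\dots,\lambda_{t_7}$ are independent for generic $t_i$, and the seven planes are then in general position. Variations of the $i$th pose span $\ker\lambda_{t_i}$, and variations of $g$ supply the seven missing directions. This proves the claim and completes Theorem 1.

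*Seven views do not determine their poses.* Let $h$ be as in (1), with $q\ge1$. For independent $a',b'\in\mathbb R^2$, let $M$ be the linear map on the span of $a,b$ that sends them to $a',b'$. These vectors equal $A^Ta,A^Tb$ for some pose $A$ exactly when $\|M\|=1$. Indeed, this says that $I-M^TM$ is positive semidefinite of rank at most one, and its square root supplies the depth coordinate.

Rescale $a'$ and $b'$ by factors $s,s'>0$ along the curve on which the norm is one. The product $s^ps'^q$ takes every value in $(0,\|M\|^{-p-q}]$. Consequently,
$$(a'\cdot u)^p(b'\cdot u)^q\ \text{ is of the form }h\circ A\text{ whenever }\|M\|\le1. \tag{7}$$
For $q=0$, the same statement is immediate.

The restriction of $g_0$ to the plane with parameter $t$ is $-(X-tZ)^2(X+2tZ)$. By (7), the seven views above are also views of $CX^2Y$ for large $C$.

Perturb $CX^2Y$ to an irreducible cubic $g$, and perturb its seven poses arbitrarily. Because (6) is a submersion at $g_0$, the resulting views are also views, in general position, of a cubic $g'$ near $g_0$. If this second placement had the form in Theorem 3, then $g'$ and $g\circ R^{-1}$ would agree on seven planes and hence be equal. This is impossible for small perturbations, since $g_0$ is not congruent to $CX^2Y$. Theorem 3 is complete.

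*The exception is necessary.* Fix any $h$ of the form (1). By (7), the views of $\mu^h$ and $\mu^{2h}$ both contain an open subset of the manifold of binary forms of the corresponding type. Sard's theorem gives a common regular value of the two view maps. Near it, one can choose pose densities that produce identical laws of views.

However, a view in which $|2h|$ attains its maximum is not a view of $\mu^h$. No rule can classify this image correctly with probability above one half for both objects, however many examples it receives. The same example shows that the mutual singularity of laws of views asserted in [10, Theorem 3.1] requires an exception.

### D. Description of the Degenerate Objects

**Lemma 4:** *A family of analytic functions $f_d$ on $S^2$ satisfies (2) for a nonscalar $L$ if and only if $df_d\wedge dh=0$ for all $d$, for some $h$ of the form (1).*

*Proof:* Given $h$, take $Lx=p(b\cdot x)a+q(a\cdot x)b$.

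For the converse, we may assume that some $f_d$ is nonconstant. Put $\eta=Lx\cdot dx$ on $S^2$. This form is unchanged when a scalar is added to $L$, and (2) says that $df_d\wedge\eta=0$. It suffices to find $h$ with $dh\wedge\eta=0$.

A nonscalar quadratic form, after subtraction of its middle eigenvalue, is a product of two real linear forms. So any such form may be used in place of $h$. If $L$ has a two-dimensional eigenspace, we may assume that $Lx=(b\cdot x)a$ and take $h=a\cdot x$.

Otherwise the field $x\times Lx$ has finitely many zeros. By the Poincaré–Hopf theorem, one of them has positive index. It is neither a node nor a focus, because $f_d$ is constant on orbits and is not locally constant.

Take this zero to be $e_3$, with $Le_3=0$. In the coordinates $y=(x_1,x_2)$,
$$\eta=Ky\cdot dy-\frac{c\cdot y}{x_3}\,y\cdot dy$$
for a $2\times2$ matrix $K$ and a vector $c$. If $K$ were not symmetric, the linearized field would have nonzero trace. An isolated zero of an analytic planar field with nonzero trace and positive index is a node or a focus [14, Theorems 2.15 and 2.19]. So we may take $K=\operatorname{diag}(k_1,k_2)$.

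I claim that $c_1c_2(k_1-k_2)=0$. This is the center condition of Llibre and Pessoa [15], and a direct proof follows. Suppose that it fails.

If $k_1k_2<0$, the index is $-1$. If, say, $k_1=0$, then near the origin the coefficient of $dy_2$ vanishes only for $y_2=0$. There the coefficient of $dy_1$ has a fixed sign, so the index is $0$.

If $k_1k_2>0$, put
$$H=\tfrac12Ky\cdot y,\qquad \ell=c\cdot y,\qquad \ell'=c_1y_1/k_2+c_2y_2/k_1.$$
The form $\ell'\,dH-\ell\,y\cdot dy$ is exact. Hence $(1+\ell')\eta$ is the sum of an exact form, the form $-\ell\ell'\,y\cdot dy$, and terms of order $|y|^4$.

A closed orbit of small size $s$ lies within $O(s^2)$ of a level ellipse of $H$. By Green's theorem, it would give
$$c_1c_2\Big(\frac1{k_1}+\frac1{k_2}\Big)\iint(y_2^2-y_1^2)\,dy=O(s^5),$$
where the integral is over the interior of that ellipse. The left side has exact order $s^4$, since $k_1\ne k_2$. So the zero is a focus. All three cases are impossible, and the claim follows.

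Thus $K$ has a unit eigenvector $e\perp c$, and $e$ is an eigenvector of both $L$ and $L^T$. Subtract its eigenvalue from $L$. Then $\eta$ is a nonzero form with linear coefficients in the two coordinates orthogonal to $e$.

In these coordinates, the lowest nonconstant Taylor term $P$ of $f_d$ at $e$ satisfies $dP\wedge\eta=0$. So the binary form $P$ is invariant under a nontrivial one-parameter linear group. This group fixes the complex roots of $P$ and cannot consist of scalars, so there are at most two distinct roots. Up to a constant factor, $P$ is therefore of the form (1) or a power of a definite binary quadratic. Either case gives the required $h$. ∎

## III. Recognition Without Correspondence: Finite Precision

Exact consistency can be replaced by a tolerance. Define the *discrepancy* of a placement as the largest earth mover's distance between the projections of two of its images on their common line. Let $\Delta_\kappa$ be the least discrepancy among placements in which every three unit normals have determinant at least $\kappa$ in absolute value. The minimum exists by compactness.

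```
begin FIT-VIEWS(κ, τ);
  1) store seven training images;
  2) given a test image, compute Δ_κ for the eight images;
  3) accept if Δ_κ ≤ 2τ; otherwise reject.
end
```

After the test image has been fixed in place, step 2 is a search over 21 parameters, whatever the object and the resolution.

**Corollary:** *Fix a nondegenerate object, a joint density of seven training poses, a test distribution, and $\epsilon,\delta>0$. There are $\kappa,\tau>0$, depending on these data, for which FIT-VIEWS has error at most $\epsilon$ with probability at least $1-\delta$. This holds even if every training and test image is perturbed adversarially by at most $\tau$ in earth mover's distance.*

*Proof:* The perturbations change $\Delta_\kappa$ by at most $2\tau$. Probabilities below refer jointly to the unperturbed training and test images.

For a positive test image, almost surely $\Delta_\kappa=0$ for all small $\kappa$. Choose $\kappa$ so that the probability of a positive image with $\Delta_\kappa>0$ is below $\epsilon\delta/2$.

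For a negative image, Theorem 1 gives $\Delta_\kappa>0$ almost surely. Choose $\tau$ so that the probability of a negative image with $\Delta_\kappa\le4\tau$ is below $\epsilon\delta/2$.

Outside these two events the decision is correct. Markov's inequality completes the proof. ∎

Pixelation on a fine grid is such a perturbation. A stricter accuracy requirement can therefore be met by sharper images, with no additional examples.

## IV. Discussion

Under the stated assumptions, the cost in examples of missing correspondence and unknown pose is at most seven views, regardless of the complexity of the object. For the point objects considered in [1], it is three. The number seven comes from Step 4: successive training views contribute at most $4,3,2,1,1,1,1$ degrees of freedom, whereas $N$ unconstrained viewing directions require $2N$. Cubic objects show that the count cannot be improved.

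Two other settings follow directly. The first is that of the general linear transformations used in [1]. Normalize the covariance of a noncoplanar object, and of each image, to the identity. Views under rank-two linear maps then become orthographic views of the normalized object, and random maps with a density give poses with a density. Thus seven examples suffice if the normalized object is nondegenerate, and three suffice for every noncoplanar finite point set.

The second is that of silhouettes, where matching tangencies play the part of common lines (cf. [16]). Suppose that a convex body has an analytic, nondegenerate support function, and that the projection of a fixed reference point is marked in each silhouette. Proposition 1 applies with this support function as $f$. Seven silhouettes then suffice to recognize the body among marked convex figures with analytic support functions.

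These results are distribution-free for test images, but unlike the bounds in [1] they require a density for the training poses. The corollary gives no uniform bound on the precision needed, and no claim is made about the cost of the search in FIT-VIEWS. The main remaining question is how the number of examples grows beyond seven when the precision is fixed in advance.
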